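# Optimal Goodness-of-fit Tests for Arbitrary Classes of Densities

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The hypothesis that the density of an i.i.d. sample belongs to a given class is studied with no assumption on the class or on the alternative. For every class, one test is constructed whose error exponent is the best possible against all densities at once, both at fixed and at exponentially small levels. The exponents are given by Hoeffding's finite-alphabet formula, once the class has been completed by certain limiting sub-densities. The limits are taken in the topology generated by the means of bounded U-statistics. This topology also determines which classes are testable and which are discernible, and no bound can be placed on the order of the statistics. Finally, the exact exponent of an $L_1$ kernel test is found for every class. It is optimal for translation/scale classes and for the class of all symmetric densities.

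Key words: Bahadur efficiency, discernibility, error exponent, goodness-of-fit test, kernel density estimator, universal consistency

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R$, and let $\mathcal F$ be a non-empty class of densities. A test of $\mathcal H_0: f\in\mathcal F$ has level $\alpha$ if it rejects with probability at most $\alpha$ under each member of $\mathcal F$. We ask against which densities such tests can be consistent, and how fast the probability of acceptance can go to zero.

Cao & Lugosi (2005) approached both questions through the $L_1$ distance between $\mathcal F$ and a kernel density estimate. For totally bounded classes, their test is consistent against every $f$ at a positive $L_1$ distance $\Delta$ from $\mathcal F$, and their bound on the probability of acceptance has exponent $\Delta^2/8$. Their analysis depends on the size of $\mathcal F$, and they observe that the class of all symmetric densities is beyond its reach.

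Here both questions are answered for every class. We attach to $\mathcal F$ a set $\mathcal F^*$ of sub-densities, called its completion. We prove that the best exponent of the probability of acceptance under $f$, among tests of level $\alpha e^{-n\lambda}$ with $\lambda\ge0$, is

$$\inf\{D(q\|f):\ D(q\|s)\le\lambda\ \text{ for some } s\in\mathcal F^*\},$$

where $D$ is the Kullback–Leibler divergence. Moreover, a single statistic attains this exponent for all $f$, $\alpha$ and $\lambda$. Thus, on the exponential scale, nothing is lost by not knowing the alternative, and a composite hypothesis is exactly as hard as the hardest member of its completion.

For finite alphabets, results of this kind go back to Hoeffding (1965). Extensions to general sample spaces, for simple hypotheses or under regularity conditions, are due to Tusnády (1977) and Zeitouni & Gutman (1991). Zhu et al. (2019) showed that certain kernel tests of a simple hypothesis have the optimal exponent at a fixed level. For a general class, the classical bounds obtained from one member at a time (Bahadur, 1967; Raghavachari, 1970) need not be attainable; see Mosonyi et al. (2022) for examples of such gaps.

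The closest work is that of Ram & Ramdas (2026a, b). They construct power-one tests for classes that are compact under convergence in distribution. For an arbitrary class and one fixed alternative, they express the best growth rate of evidence as a limit of $n$-dimensional information projections, and they reduce it to a one-observation divergence under a semicontinuity assumption. Theorem 1 below gives a one-observation formula with no assumption, covers the whole trade-off between the two errors, and uses one test for all alternatives. Sub-probabilities also appear, for a single observation, in the effective null hypothesis of Larsson et al. (2025).

The existence of consistent tests has its own literature. The topology we use is that of LeCam & Schwartz (1960); see also Ermakov (2017) and Kleijn (2022). Dembo & Peres (1994) gave a criterion for discernibility in terms of convergence in distribution, and proved it necessary when each density lies in some $L_p$ with $p>1$. Devroye & Lugosi (2002) decided many classes when all densities are allowed. Recent contributions are Boeken et al. (2026), on measurements of finite precision, and Larsson et al. (2026), on a fixed sample size. Our qualitative criteria are in the spirit of LeCam and Schwartz. The new point there is that no version of bounded order is correct.

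Section 2 contains the main theorem. Section 3 characterizes testable and discernible classes, and section 4 determines what kernel tests achieve. In section 5 the completion is computed in several cases.

## 2. General results

Let $\mathcal D$ be the set of densities, and let $\mathcal S$ be the set of *sub-densities*, that is, functions $s\ge0$ with $\int s\le1$. We write $\mathbb P_f$ and $\mathbb E_f$ when the data have density $f$, and $\|\cdot\|$ for the maximum norm of a vector.

A *feature of order $k$* is a Borel map $\phi:\mathbb R^k\to[0,1]^m$, for some $m$. Put

$$\theta_\phi(s)=\int\phi(x_1,\dots,x_k)\,s(x_1)\cdots s(x_k)\,dx=\int\phi\,s^{\otimes k}.$$

Let $\hat\theta_\phi$ be the average of $\phi(X_{i_1},\dots,X_{i_k})$ over all $k$-tuples of distinct indices.

Denote by $\mathcal T_k$ the coarsest topology on $\mathcal S$ for which $\theta_\phi$ is continuous whenever $\phi$ has order at most $k$. Denote by $\mathcal T$ the topology generated by features of all orders. Topological terms refer to $\mathcal T$ unless they are qualified. The word 'weak' refers to $\mathcal T_1$, the weak topology of $L_1$, and never to convergence in distribution.

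We use three elementary facts.

(a) Since $\|\theta_\phi(s)-\theta_\phi(s')\|\le k\int|s-s'|$, open sets are open in $L_1$. As $L_1$ is separable, every family of open sets has a countable subfamily with the same union.

(b) On $\mathcal D$, adding dummy arguments to $\phi$ changes neither $\theta_\phi$ nor $\hat\theta_\phi$. Hence finitely many features can be merged into one, and the sets $\{q':\|\theta_\phi(q')-\theta_\phi(q)\|<\delta\}$ form a neighbourhood base of $q$ in $\mathcal D$.

(c) For a Borel function $0\le v\le1$, the map $s\mapsto vs$ is continuous.

The *completion* $\mathcal F^*$ is the closure in $\mathcal S$ of

$$\mathcal F^{\downarrow}=\{s\in\mathcal S:\ s\le g\text{ for some }g\in\mathcal F\}.$$

By (c), every sub-density below a member of $\mathcal F^*$ belongs to $\mathcal F^*$. The densities in $\mathcal F^*$ form the closure $\overline{\mathcal F}$ of $\mathcal F$ in $\mathcal D$, because $s\le g$ implies $\int|g-s|=1-\int s$. A test $\psi:\mathbb R^n\to[0,1]$ is itself a feature, so

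$$\int\psi\,s^{\otimes n}\le\sup_{g\in\mathcal F}\mathbb E_g\psi\qquad\text{for all }s\in\mathcal F^*.\tag{1}$$

For $q\in\mathcal D$ and $s\in\mathcal S$, let $D(q\|s)=\int q\log(q/s)\in[0,\infty]$. It vanishes only if $s=q$. The variational formula

$$D(q\|s)=\sup_{u\in L_\infty}\Big\{1+\int uq-\int e^us\Big\}\tag{2}$$

shows that $D$ is jointly weakly lower semicontinuous. Define

$$I(q)=\inf_{s\in\mathcal F^*}D(q\|s),\qquad H_\lambda(f)=\inf\{D(q\|f):\ q\in\mathcal D,\ I(q)\le\lambda\}.$$

**Theorem 1**

*For every class $\mathcal F$ there are statistics $p_n=p_n(X_1,\dots,X_n)\in[0,1]$ such that*

$$\mathbb P_g[p_n\le\alpha]\le\alpha\qquad\text{for all }n\ge1,\ \alpha\in(0,1),\ g\in\mathcal F,\tag{3}$$

*and the following statements hold.*

*(i) For every density $f$, every $\alpha\in(0,1)$ and every $\lambda\ge0$,*

$$\lim_{n\to\infty}-\frac1n\log\mathbb P_f[p_n>\alpha e^{-n\lambda}]=H_\lambda(f).$$

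*More generally, the supremum of these probabilities over a weakly compact set $\mathcal G\subset\mathcal D$ has exponent $\inf_{f\in\mathcal G}H_\lambda(f)$.*

*(ii) For every density $f$, $-n^{-1}\log p_n\to I(f)$ almost surely under $f$.*

*(iii) Neither limit can be improved at any $f$. Every sequence of tests of levels $\alpha e^{-n\lambda}$ satisfies*

$$\limsup_{n\to\infty}-\frac1n\log\mathbb P_f[\mathcal H_0\text{ is accepted}]\le H_\lambda(f).$$

*Every sequence $p_n'$ with property (3) satisfies $\limsup -n^{-1}\log p_n'\le I(f)$ almost surely under $f$.*

The competitors in (iii) may be designed with knowledge of $f$. By lemma 3 below, the infimum defining $I$ is attained. In particular, the optimal exponent at a fixed level is

$$H_0(f)=\inf_{g\in\overline{\mathcal F}}D(g\|f).\tag{4}$$

Part (ii) says that $p_n$ has the best Bahadur slope at every density. The level is guaranteed for each $n$, but no speed of convergence is claimed in (i) or (ii).

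The proof rests on three lemmas. The first supplies compactness on the side of the alternative.

**Lemma 1**

*On a weakly compact subset of $\mathcal S$, the topology $\mathcal T$ coincides with the weak topology. If $\mathcal G\subset\mathcal D$ is weakly compact and $r<\infty$, then*

$$B_r(\mathcal G)=\{q\in\mathcal D:\ D(q\|f)\le r\text{ for some }f\in\mathcal G\}$$

*is compact.*

*Proof.* By the Dunford–Pettis theorem, $\mathcal U\subset\mathcal S$ is relatively weakly compact if and only if, for each $\epsilon>0$, there is an integrable $w\ge0$ with $\int(s-w)_+\le\epsilon$ for all $s\in\mathcal U$.

Take such a $w$ and a scalar feature $\phi$ of order $k$. Choose a $[0,1]$-valued finite linear combination $\phi'$ of indicators of rectangles with $\int|\phi-\phi'|w^{\otimes k}\le\epsilon$. Comparing $s$ with $\min(s,w)$ gives $|\theta_\phi-\theta_{\phi'}|\le(k+1)\epsilon$ on $\mathcal U$. Since $\theta_{\phi'}$ is weakly continuous, the first claim follows.

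If $D(q\|f)\le r$, then $\int q\log_+(q/f)\le r+1$. For $M>1$ and $w\ge0$ we get

$$\int(q-Mw)_+\le\int(q-Mf)_++M\int(f-w)_+\le\frac{r+1}{\log M}+M\int(f-w)_+.$$

Hence $B_r(\mathcal G)$ is relatively weakly compact. By (2), the set of pairs $(q,f)\in\mathcal D\times\mathcal G$ with $D(q\|f)\le r$ is weakly closed, and so it is weakly compact. Its projection $B_r(\mathcal G)$ is weakly compact, and therefore compact. ∎

The second lemma is a large deviation bound for U-statistics. For one fixed density, such bounds are known (Eichelsbacher & Schmock, 2002). We need a bound that is uniform over all densities. The proof combines the conditioning argument of Csiszár (1984) with the known fact that revealing a few coordinates makes the others nearly independent (Raghavendra & Tan, 2012; Berta et al., 2023).

**Lemma 2**

*Let $k,m\ge1$, $\delta>0$ and $0\le r<r'<\infty$. There is an $n_0$, depending only on these numbers, with the following property. Let $n\ge n_0$, let $g\in\mathcal D$, let $\phi:\mathbb R^k\to[0,1]^m$ be a feature, and let $C$ be a Borel set with*

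$$\mathbb P_g[\hat\theta_\phi\in C]\ge e^{-nr}.$$

*Then there are $q\in\mathcal D$ and $c\in C$ such that $D(q\|g)\le r'$ and $\|\theta_\phi(q)-c\|\le\delta$.*

*Proof.* Divide $[0,1]^m$ into $N=\lceil3/\delta\rceil^m$ equal cubes. The intersection of $C$ with one of them contains $\hat\theta_\phi$ with probability at least $e^{-nr}/N$. So for some $c\in C$, the event

$$E=\{\|\hat\theta_\phi-c\|\le\delta/3\}$$

has at least this probability.

Let $Q$ be the law of the sample conditioned on $E$. In the rest of the proof, probabilities and expectations refer to $Q$. This law is exchangeable, and its divergence from $g^{\otimes n}$ is $-\log\mathbb P_g[E]\le nr+\log N$.

Let $q_t$ be the conditional density of $X_{t+1}$ given $X_1,\dots,X_t$, and put $a_t=\mathbb E\,D(q_t\|g)\ge0$. By the chain rule,

$$\sum_{t=0}^{n-1}a_t\le nr+\log N.$$

Exchangeability gives $q_t=\mathbb E[q_{t+1}\mid X_1,\dots,X_t]$. By convexity of $D$, the sequence $a_t$ is therefore non-decreasing. With $J=\lfloor\sqrt n\rfloor$ and $n>Jk$, it follows that

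$$a_{Jk}\le r_n:=\frac{nr+\log N}{n-Jk}.$$

Hence $a_{t+k}-a_t\le r_n/J$ for some $t\in\{0,k,\dots,(J-1)k\}$. Fix this $t$.

Let $\pi$ be the conditional density of $(X_{t+1},\dots,X_{t+k})$ given $X_1,\dots,X_t$. All its marginals equal $q_t$, so

$$\mathbb E\,D(\pi\|q_t^{\otimes k})=\mathbb E\,D(\pi\|g^{\otimes k})-ka_t=\sum_{i=0}^{k-1}(a_{t+i}-a_t)\le\frac{kr_n}J.$$

By the inequalities of Pinsker and Markov,

$$\Big\|\int\phi\,\pi-\theta_\phi(q_t)\Big\|\le\frac\delta3\tag{5}$$

outside an event of probability at most $\eta_n=9kr_n/(2\delta^2J)$.

At most a fraction $kt/n\le k^2/\sqrt n$ of the tuples in $\hat\theta_\phi$ contain an index from $\{1,\dots,t\}$. Every other term has conditional mean $\int\phi\,\pi$. As $Q(E)=1$, we have almost surely

$$\Big\|\int\phi\,\pi-c\Big\|\le\frac\delta3+\frac{k^2}{\sqrt n}.\tag{6}$$

Since $r_n\to r$ and $\eta_n\to0$, we can choose $n_0$ so that $k^2/\sqrt n\le\delta/3$, $\eta_n<1$ and $r_n/(1-\eta_n)\le r'$ for $n\ge n_0$. The non-negative variable $D(q_t\|g)$ has mean at most $r_n$. Thus some outcome satisfies (5), (6) and $D(q_t\|g)\le r_n/(1-\eta_n)$. The corresponding $q_t$ is the required density. ∎

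The third lemma takes the place of a compactness assumption on $\mathcal F$. It is the reason for admitting sub-densities.

**Lemma 3**

*The infimum defining $I(q)$ is attained, and $I$ is lower semicontinuous on $\mathcal D$.*

*Proof.* Consider nets $q_\iota\to q$ in $\mathcal D$ and $t_\iota\in\mathcal F^*$ with $\limsup D(q_\iota\|t_\iota)\le\lambda<\infty$. It suffices to find $s\in\mathcal F^*$ with $D(q\|s)\le\lambda$. The case $q_\iota=q$ then gives attainment, and the general case shows that $\{I\le\lambda\}$ is closed.

For integers $M\ge1$, put $s_{\iota,M}=\min(t_\iota,Mq_\iota)\in\mathcal F^*$. Since $\log_+x\le x$,

$$D(q_\iota\|s_{\iota,M})=D(q_\iota\|t_\iota)+\int q_\iota\log_+\frac{t_\iota}{Mq_\iota}\le D(q_\iota\|t_\iota)+\frac1M.\tag{7}$$

By Tychonoff's theorem, we may pass to a subnet along which

$$\nu_{k,M}(A)=\lim_\iota\int_As_{\iota,M}^{\otimes k}$$

exists for all $k$, all $M$ and all Borel sets $A\subset\mathbb R^k$. The set function $\nu_{k,M}$ is non-negative and finitely additive. Because $q_\iota\to q$ in $\mathcal T$,

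$$\nu_{k,M}(A)\le M^k\int_Aq^{\otimes k}.$$

It is therefore countably additive and absolutely continuous.

Let $s_M$ be the density of $\nu_{1,M}$. The measure $\nu_{k,M}$ agrees with $s_M^{\otimes k}$ on rectangles, and hence on all Borel sets. Features are uniform limits of simple functions, so $s_{\iota,M}\to s_M$ in $\mathcal T$. Thus $s_M\in\mathcal F^*$, and (2) and (7) give $D(q\|s_M)\le\lambda+1/M$.

The functions $s_M$ increase with $M$, so they converge in $L_1$ to some $s\in\mathcal F^*$. Finally, $D(q\|s)\le\inf_MD(q\|s_M)\le\lambda$. ∎

*Proof of theorem 1.* We first construct $p_n$. For rational $\lambda>0$, the set $O_\lambda=\{q\in\mathcal D:I(q)>\lambda\}$ is open in $\mathcal D$ by lemma 3. By (b), it is a union of sets

$$V=\{q\in\mathcal D:\|\theta_\phi(q)-c\|<\delta\}\quad\text{such that}\quad\{q\in\mathcal D:\|\theta_\phi(q)-c\|\le3\delta\}\subset O_\lambda.$$

By (a), countably many of these suffice. List them, for all rational $\lambda>0$ together, as $V_1,V_2,\dots$, with parameters $(\lambda_j,\phi_j,c_j,\delta_j)$. Define

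$$A_{n,j}=\{\|\hat\theta_{\phi_j}-c_j\|\le2\delta_j\},\qquad\beta_{n,j}=\sup_{g\in\mathcal F}\mathbb P_g[A_{n,j}],$$

where $A_{n,j}$ is empty if the order of $\phi_j$ exceeds $n$. Set

$$p_n=\min\big(\{1\}\cup\{2^j\beta_{n,j}:\ j\le n,\ A_{n,j}\text{ occurs}\}\big).\tag{8}$$

The event $p_n\le\alpha<1$ is contained in the union of those $A_{n,j}$ for which $\beta_{n,j}\le2^{-j}\alpha$. This proves (3).

For each $j$ and each $0\le r<\lambda_j$,

$$\beta_{n,j}\le e^{-nr}\qquad\text{for all large }n.\tag{9}$$

Indeed, $n_0$ in lemma 2 does not depend on $g$. If (9) failed, that lemma would give $g\in\mathcal F$ and $q\in\mathcal D$ with $D(q\|g)\le\lambda_j$ and $\|\theta_{\phi_j}(q)-c_j\|\le3\delta_j$. The first property implies $I(q)\le\lambda_j$, and the second implies $I(q)>\lambda_j$.

We turn to the lower bound on the exponent in (i). There is nothing to prove if $\inf_{\mathcal G}H_\lambda=0$. Otherwise, let $0\le r<r'<\inf_{\mathcal G}H_\lambda$. Every $q\in B_{r'}(\mathcal G)$ has $I(q)>\lambda$, and so lies in some $V_j$ with $\lambda_j>\lambda$. By lemma 1, finitely many such sets $V_j$, $j\in\mathcal J$, cover $B_{r'}(\mathcal G)$.

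By (9), for large $n$ the event $p_n>\alpha e^{-n\lambda}$ implies

$$\|\hat\theta_{\phi_j}-c_j\|>2\delta_j\qquad\text{for all }j\in\mathcal J.\tag{10}$$

Merge these features into one and apply lemma 2 with $\delta=\min_{\mathcal J}\delta_j$. Suppose that $n\ge n_0$ and that (10) has probability at least $e^{-nr}$ under some $f\in\mathcal G$. Then some $q\in B_{r'}(\mathcal G)$ satisfies $\|\theta_{\phi_j}(q)-c_j\|>\delta_j$ for all $j\in\mathcal J$, which contradicts the covering. Hence

$$\sup_{f\in\mathcal G}\mathbb P_f[p_n>\alpha e^{-n\lambda}]\le e^{-nr}\qquad\text{for all large }n.$$

For the lower bound in (ii), let $0<\lambda<I(f)$ be rational. Then $f\in V_j$ for some $j$ with $\lambda_j=\lambda$. By the strong law for U-statistics, $A_{n,j}$ occurs for all large $n$, almost surely. So (9) gives $\liminf-n^{-1}\log p_n\ge\lambda$.

It remains to prove (iii), which also supplies the upper bounds in (i) and (ii). For $q\in\mathcal D$, $s\in\mathcal S$, $b\in\mathbb R$ and any test $\psi$,

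$$\mathbb E_q\psi\le\mathbb P_q\Big[\sum_{i=1}^n\log\frac{q(X_i)}{s(X_i)}>nb\Big]+e^{nb}\int\psi\,s^{\otimes n}.\tag{11}$$

Let $\psi_n$ have level $\alpha e^{-n\lambda}$. Take $q$ with $I(q)\le\lambda$ and $D(q\|f)<\infty$, and take $s\in\mathcal F^*$ with $D(q\|s)\le\lambda$. Put $Z=\log(q/s)$.

Suppose first that $D(q\|s)<\lambda$, or that $Z$ is constant almost surely under $q$. With $b=\lambda$, the probability in (11) tends to zero, and (1) gives $\limsup\mathbb E_q\psi_n\le\alpha$. Now apply (11) to $1-\psi_n$, with $f$ in place of $s$ and any $b>D(q\|f)$. This yields

$$\mathbb E_f(1-\psi_n)\ge(1-\alpha-o(1))\,e^{-nb},$$

so the exponent is at most $D(q\|f)$.

In the remaining case, let $B=\{Z<D(q\|s)\}$ and $q_t=q\{1+t(1_B-\int_Bq)\}$. As $t\downarrow0$, we have $D(q_t\|f)\to D(q\|f)$ and

$$D(q_t\|s)=D(q\|s)+t\int_B\{Z-D(q\|s)\}\,q+O(t^2).$$

The integral is negative, so the first case applies to $q_t$ for small $t>0$. The exponent is again at most $D(q\|f)$. Taking the infimum over $q$ proves the first claim of (iii).

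Finally, let $p_n'$ satisfy (3). Let $I(f)<b<b'$, and take $s\in\mathcal F^*$ with $D(f\|s)<b$. By (1),

$$\mathbb P_f\Big[p_n'\le e^{-nb'},\ \sum_{i=1}^n\log\frac{f(X_i)}{s(X_i)}\le nb\Big]\le e^{-n(b'-b)}.$$

The Borel–Cantelli lemma and the strong law show that $p_n'>e^{-nb'}$ for all large $n$, almost surely. ∎

*Remark.* The real line plays no role in this proof, and the null hypothesis need not be dominated. On a countably generated measurable space, let $\mathcal F$ be any set of probability measures. Read $\mathcal S$ as the set of sub-probability measures, and the minimum in lemma 3 as the minimum of measures. Lemmas 2 and 3 are unchanged, and (a) and lemma 1 are needed only for the alternatives. Theorem 1 then holds simultaneously for all alternatives that have a density with respect to a given $\sigma$-finite measure.

The same statistics are optimal for sequential testing.

**Corollary 1**

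*Let $\tau_\alpha$ be the first $n$ with $p_n\le\alpha/\{n(n+1)\}$. Then $\mathbb P_g[\tau_\alpha<\infty]\le\alpha$ for all $g\in\mathcal F$, and for every $f\notin\overline{\mathcal F}$,*

$$\lim_{\alpha\to0}\frac{\mathbb E_f\tau_\alpha}{\log(1/\alpha)}=\frac1{I(f)}<\infty.$$

*For any stopping times with the same guarantee on $\mathcal F$, the lower limit is at least $1/I(f)$.*

*Proof.* The guarantee follows from (3) by a union bound, and $I(f)>0$ by lemma 3.

Let $0<\lambda<\lambda'<I(f)$. The set $\{I>\lambda'\}$ is an $L_1$ neighbourhood of $f$ in $\mathcal D$, so $H_{\lambda'}(f)>0$ by Pinsker's inequality. For small $\alpha$ and $n\ge\log(1/\alpha)/\lambda$,

$$\mathbb P_f[\tau_\alpha>n]\le\mathbb P_f[p_n>e^{-n\lambda'}/2].$$

The right-hand side is summable, so $\mathbb E_f\tau_\alpha\le\log(1/\alpha)/\lambda+O(1)$.

Conversely, let $I(f)<b<b'$ and $n=\lfloor\log(1/\alpha)/b'\rfloor$. By (1) and (11), any stopping time $\tau$ with the stated guarantee has $\mathbb P_f[\tau\le n]\le o(1)+\alpha e^{nb}\to0$. ∎

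## 3. Testable and discernible classes

Call $\mathcal F$ *testable* if some sequence of level $\alpha$ tests has power tending to one at every density outside $\mathcal F$. Two disjoint classes are *discernible* if some sequence of decision rules, under each density in either class, almost surely names the right class for all large $n$.

**Corollary 2**

*(i) If $f\in\overline{\mathcal F}$, every level $\alpha$ test has power at most $\alpha$ at $f$. For every other $f$,*

$$H_0(f)\ge\frac12\Big(\inf_{g\in\overline{\mathcal F}}\int|f-g|\Big)^2>0.$$

*Hence $\mathcal F$ is testable if and only if it is closed in $\mathcal D$.*

*(ii) Two classes are discernible if and only if they are contained in disjoint countable unions of closed subsets of $\mathcal D$.*

*Proof.* Part (i) follows from (1), (4), (a), Pinsker's inequality and theorem 1.

If the rules $\psi_n$ discern two classes, these classes lie in the disjoint sets

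$$\bigcup_m\bigcap_{n\ge m}\{f:\mathbb E_f\psi_n\le1/3\}\quad\text{and}\quad\bigcup_m\bigcap_{n\ge m}\{f:\mathbb E_f\psi_n\ge2/3\}.$$

Conversely, list the non-empty closed sets of both unions as $C_1,C_2,\dots$. Say that $C_i$ survives at time $n$ if the statistic of theorem 1 for $C_i$ exceeds $n^{-2}$. If $f\in C_i$, then $C_i$ survives for all large $n$ almost surely, by (3). If $f\notin C_i$, it survives only finitely often almost surely, by theorem 1(ii). The rule that names the side of the first survivor is therefore eventually right. ∎

The last argument also shows that a closed class is discernible from its complement.

One might hope to replace $\mathcal T$ by convergence in distribution, by the weak topology, or at least by some $\mathcal T_k$. Lemma 1 allows the weak topology under uniform integrability. In general, every order is needed.

**Theorem 2**

*For every $k\ge1$ there is a closed class $\mathcal F$ of densities on $[0,1]$, not containing the uniform density, such that*

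*(i) every density on $[0,1]$ lies in the $\mathcal T_k$-closure of $\mathcal F$;*

*(ii) $\mathcal F$ is not a countable union of $\mathcal T_k$-closed subsets of $\mathcal D$.*

By (i), theorem 1 becomes false if the completion is formed in $\mathcal T_k$. By (ii), the necessary condition of Dembo & Peres (1994) does not extend to all densities, even if convergence in distribution is replaced by $\mathcal T_k$. The proof uses the familiar construction of $k$-wise independent variables from a random polynomial.

*Proof.* Let $W$ be the set of $x\in[0,1]^{k+1}$ such that $\sum a_ix_i\in\mathbb Z$ for some non-zero $a\in\mathbb Z^{k+1}$. This is a null set, so there is a compact $A\subset[0,1]^{k+1}\setminus W$ of measure greater than $1/2$. Let $\mathcal D_1$ be the set of densities on $[0,1]$. Put $\theta(g)=\int_Ag^{\otimes(k+1)}$, and define

$$\mathcal F=\{g\in\mathcal D_1:\theta(g)\le1/2\},\qquad\mathcal F_0=\{g\in\mathcal D_1:\theta(g)=0\}.$$

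The class $\mathcal F$ is closed and omits the uniform density. For (i), we show that $\mathcal F_0$ is already $\mathcal T_k$-dense in $\mathcal D_1$.

Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, and set

$$x_j=U_1j+U_2j^2+\dots+U_kj^k\pmod1,\qquad j\ge1.$$

For $k$ distinct values of $j$, the vectors $(j,\dots,j^k)$ form a non-singular integer matrix. The corresponding points $x_j$ are therefore independent and uniform. Any $k+1$ of these vectors, with repetitions allowed, are linearly dependent over $\mathbb Z$. Hence every $(k+1)$-tuple of the points lies in $W$.

Let $\phi$ be a feature of order $k$, and let $S_N(\phi)$ be its average over the $k$-tuples from $x_1,\dots,x_N$ with distinct indices. If $\phi$ is continuous, Weyl's equidistribution theorem gives $S_N(\phi)\to\int_{[0,1]^k}\phi$ almost surely. Moreover,

$$\mathbb E\|S_N(\phi)-S_N(\phi')\|\le\int_{[0,1]^k}\|\phi-\phi'\|.$$

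So the convergence holds in mean for every feature $\phi$ of order $k$.

Given $\epsilon>0$, fix $N\ge k^2/\epsilon$ and an outcome for which $S_N(\phi)$ is within $\epsilon$ of its limit. We may also require that all $x_j$ lie in $(0,1)$ and that all the $k$-tuples are Lebesgue points of $\phi$, since this holds almost surely.

Let $g_\rho$ be the average of the uniform densities on $[x_j-\rho,x_j+\rho]$, $j\le N$. For small $\rho$, the vector $\theta_\phi(g_\rho)$ is within $3\epsilon$ of $\int_{[0,1]^k}\phi$. Also $\theta(g_\rho)=0$ for small $\rho$, because $A$ is compact and misses $\{x_1,\dots,x_N\}^{k+1}$.

Thus a net $g_\iota\in\mathcal F_0$ converges in $\mathcal T_k$ to the uniform density. For bounded $f\in\mathcal D_1$, the densities $fg_\iota/\int fg_\iota$ belong to $\mathcal F_0$ and converge to $f$ in $\mathcal T_k$. Bounded densities are $L_1$-dense in $\mathcal D_1$, and (i) follows.

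For (ii), suppose that $\mathcal F=\bigcup_iC_i$ with each $C_i$ closed in $\mathcal T_k$, and hence in $L_1$. Let $\Gamma$ be the boundary of $\mathcal F$ in $\mathcal D_1$ for the $L_1$ metric. It is complete, and it is non-empty because $\mathcal D_1$ is convex. On $\Gamma$ we have $\theta=1/2$. By Baire's theorem, there are $i$, $g_0\in\Gamma$ and $\delta\in(0,1)$ such that $C_i$ contains every point of $\Gamma$ within distance $3\delta$ of $g_0$.

Choose $f\in\mathcal D_1\setminus\mathcal F$ so close to $g_0$ that $\int|f-g_0|<\delta$ and $(1-\delta^{k+1})\theta(f)<1/2$. Take a net $g_\iota\in\mathcal F_0$ with $g_\iota\to f$ in $\mathcal T_k$, and expand the product in $\theta((1-\delta)f+\delta g_\iota)$. Each integral with at most $k$ factors $g_\iota$ converges to $\theta(f)$, and the remaining integral is zero. Hence

$$\theta((1-\delta)f+\delta g_\iota)\to(1-\delta^{k+1})\theta(f)<1/2.$$

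Eventually, then, there is $t_\iota\in[0,\delta]$ such that $f_\iota=(1-t_\iota)f+t_\iota g_\iota$ lies in $\Gamma$. It is within $3\delta$ of $g_0$, so $f_\iota\in C_i$. The same expansion shows that $f_\iota\to f$ in $\mathcal T_k$. This puts $f$ in $C_i\subset\mathcal F$, a contradiction. ∎

## 4. Kernel tests

We now compare tests based on the kernel estimate with the benchmark (4). Let $K$ be a bounded density, and put $K_h=h^{-1}K(\cdot/h)$ and $f_{n,h}=n^{-1}\sum_iK_h(\cdot-X_i)$. The minimum-distance statistic of Cao & Lugosi (2005) is

$$T_n=\inf_{h\in[a_n,b_n]}\ \inf_{g\in\mathcal F}\int|f_{n,h}-g|,\qquad na_n\to\infty,\quad b_n\to0.$$

Their test rejects when $T_n$ exceeds the smallest critical value that gives level $\alpha$.

They also mention, but do not study, a version in which $g$ is smoothed too. We restrict that version to a growing window. Let $h_n\to0$ and $R_n\to\infty$ with $R_n/(nh_n)\to0$, and reject when

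$$T_n'=\inf_{g\in\mathcal F}\int_{-R_n}^{R_n}|f_{n,h_n}-K_{h_n}*g|\ >\ \sqrt{\frac{2R_n\int K^2}{nh_n}}+\sqrt{\frac2n\log\frac1\alpha}.\tag{12}$$

This critical value does not involve $\mathcal F$.

Let $\mathcal F^d$ be the set of densities that are limits in distribution of sequences in $\mathcal F$. It contains $\overline{\mathcal F}$.

**Theorem 3**

*(i) For every class $\mathcal F$, the test (12) has level $\alpha$, and for every density $f$,*

$$\lim_{n\to\infty}-\frac1n\log\mathbb P_f[\mathcal H_0\text{ is accepted}]=\inf_{g\in\mathcal F^d}D(g\|f).$$

*(ii) Both kernel tests have power at most $\alpha$ at every $f\in\mathcal F^d$.*

*(iii) If $\mathcal F$ is totally bounded, both tests have the optimal exponent $H_0(f)$ at every $f$.*

Thus (12) is consistent against all densities outside $\mathcal F$ exactly when $\mathcal F=\mathcal F^d$, however large the class is. For the testable classes of theorem 2, both kernel tests are powerless against all densities on $[0,1]$. In the totally bounded case, the bound $\Delta^2/8$ is replaced by the exact exponent, which is at least $\Delta^2/2$.

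*Proof.* Under $g\in\mathcal F$, the statistic $T_n'$ is at most $\int_{-R_n}^{R_n}|f_{n,h_n}-K_{h_n}*g|$. By the Cauchy–Schwarz inequality, the mean of this integral is at most the first term of the critical value. Changing one observation changes the integral by at most $2/n$. By McDiarmid's (1989) inequality, it exceeds its mean by more than $t$ with probability at most $e^{-nt^2/2}$. This gives the level.

Translation is continuous in $L_1$, so $T_n$ and $T_n'$ are continuous functions of the data. Their rejection regions are open, and the portmanteau theorem gives (ii). By (ii), each test has level $\alpha$ for the simple hypothesis $\{g\}$ whenever $g\in\mathcal F^d$. Theorem 1(iii) then bounds its exponent by $D(g\|f)$.

For the opposite bound, take continuous functions $u_1,u_2,\dots$ of compact support that are dense in the unit ball of $C_0(\mathbb R)$. The metric

$$d(\mu,\nu)=\sum_j2^{-j}\Big|\int u_j\,d(\mu-\nu)\Big|$$

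induces convergence in distribution on probability measures. Let $\mu_n$ be the empirical measure. Once the support of $u_j$ lies in $[-R_n,R_n]$, every density $g$ satisfies

$$\Big|\int u_j\,d\mu_n-\int u_jg\Big|\le\int_{-R_n}^{R_n}|f_{n,h_n}-K_{h_n}*g|+2\sup_x\int|u_j(x+h_ny)-u_j(x)|K(y)\,dy.$$

The last term tends to zero, and so does the critical value. Hence, for each $\delta>0$ and all large $n$, acceptance implies $d(\mu_n,\mathcal F)\le\delta$.

Let $r<\inf_{\mathcal F^d}D(g\|f)$. The function $d(\cdot,\mathcal F)$ is continuous and positive on the compact set $B_r(\{f\})$, so it exceeds some $\delta>0$ there. By Sanov's theorem, the probability that $\mu_n$ lies in the closed set $\{d(\cdot,\mathcal F)\le\delta\}$ is at most $e^{-nr+o(n)}$. This proves (i).

If $\mathcal F$ is totally bounded, its $L_1$ closure is compact in $L_1$, and so it equals both $\overline{\mathcal F}$ and $\mathcal F^d$. The critical values of $T_n$ then tend to zero (Cao & Lugosi, 2005, corollary 2 and the proof of corollary 3). Since $b_n\to0$, acceptance again implies $d(\mu_n,\mathcal F)\le\delta$ for large $n$, and the same argument gives (iii). ∎

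## 5. Applications

The completion is often easy to find. Let $\mathcal F^v$ be the set of sub-densities that are dominated, as measures, by the vague limit of some sequence in $\mathcal F$. The densities in $\mathcal F^v$ are those of $\mathcal F^d$.

**Lemma 4**

*For every class, $\mathcal F^\downarrow\subset\mathcal F^*\subset\mathcal F^v$. If $\mathcal F$ is convex, then $\mathcal F^*$ is the $L_1$ closure of $\mathcal F^\downarrow$. If $\mathcal F$ is uniformly integrable on each bounded interval, then $\mathcal F^*=\mathcal F^v$.*

*Proof.* The sub-probability measures form a compact metrizable space under vague convergence. Suppose that $s_\iota\le g_\iota\in\mathcal F$ and $s_\iota\to s$. A subnet of $g_\iota$ has a vague limit $\nu$, and integrating against non-negative continuous functions of compact support gives $s\le\nu$.

If $\mathcal F$ is convex, so is $\mathcal F^\downarrow$. Its $L_1$ closure is then weakly closed, and hence closed.

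For the last claim, let $g_j\to\nu$ vaguely and $s\le\nu$. For fixed $R$, a subsequence of $g_j1_{(-R,R)}$ converges weakly to the restriction of $\nu$ to $(-R,R)$. By lemma 1 it converges in $\mathcal T$. Hence $s1_{(-R,R)}\in\mathcal F^*$, and we let $R\to\infty$. ∎

Whenever $\mathcal F^*=\mathcal F^v$, the kernel test (12) has the optimal exponent at a fixed level.

*Remark.* For a general class, the features in (8) are only shown to exist. When $\mathcal F^*=\mathcal F^v$, they can be written down. In that case $I(q)$ is the minimum of $D(q\|\nu)$ over the limits in distribution of $\mathcal F$ on the one-point compactification of $\mathbb R$. So $I$ is lower semicontinuous for the metric $d$. One may then use the features $(u_1,\dots,u_m)$, $m\ge1$, with all rational centres and radii.

### 5.1. Convex and bounded classes

Every convex class that is closed in $L_1$ is testable, with optimal exponent $\inf_{g\in\mathcal F}D(g\|f)$ at a fixed level. Kernel tests may still fail. An example is the class of densities vanishing on a given closed, nowhere dense set of positive measure, for which $\mathcal F^d=\mathcal D$.

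Without convexity, closedness in $L_1$ is not enough. Let $\mathcal F$ consist of the uniform densities on all sets of measure one. Its vague limits are the sub-densities bounded by one, so $\mathcal F^*=\{s\in\mathcal S:s\le1\}$. No test has power above its level at the standard normal density $f$, although $D(f\|g)=\infty$ for every $g\in\mathcal F$.

### 5.2. Translation/scale classes

Let $f_0$ be any density, and let $\mathcal F$ consist of the densities $c^{-1}f_0((\cdot-a)/c)$ with $a\in\mathbb R$ and $c>0$. Every sequence in $\mathcal F$ has a subsequence that converges in $L_1$ to a member of $\mathcal F$, or vaguely to a point mass or to zero. Hence $\mathcal F^v=\mathcal F^\downarrow$, and we obtain the following.

**Corollary 3**

*For every $f_0$ and every $f$, the test (12) has the optimal exponent $\inf_{g\in\mathcal F}D(g\|f)$. The statistic (8) attains the Bahadur bound $\inf_{g\in\mathcal F}D(f\|g)$.*

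No smoothness or tail condition is needed, and the likelihood may be unbounded on $\mathcal F$.

### 5.3. Testing symmetry

Let $\mathcal F$ be the class of all densities that are symmetric about some point. Write $f_m(x)=f(2m-x)$.

**Corollary 4**

*The test (12) has level $\alpha$ on all of $\mathcal F$ and is consistent against every asymmetric density $f$. Its exponent is the optimal one,*

$$H_0(f)=-\log\sup_{m\in\mathbb R}\int\sqrt{ff_m}.$$

*The optimal rate of decay of p-values, attained by (8), is*

$$I(f)=\inf_{m\in\mathbb R}\int f\log\frac{2f}{f+f_m}.$$

*Proof.* Let $g_j$ be symmetric about $m_j$, let $g_j\to\nu$ vaguely, and let $s\le\nu$. If $m_j\to m$ along a subsequence, then $\nu$ is symmetric about $m$, so $\int\max(s,s_m)\le1$. If $|m_j|\to\infty$, then $\nu$ has mass at most $1/2$, and the same inequality holds for any $m$. In both cases $s$ lies below a symmetric density. Thus $\mathcal F^v=\mathcal F^\downarrow$ and $\mathcal F^d=\mathcal F$.

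It remains to evaluate the divergences. Let $g$ be symmetric about $m$. Then $D(g\|f)=D(g\|f_m)$, and averaging gives

$$D(g\|f)=\int g\log\frac g{\sqrt{ff_m}}\ge-\log\int\sqrt{ff_m},$$

with equality when $g$ is proportional to $\sqrt{ff_m}$. With $\bar f=(f+f_m)/2$, we also have $D(f\|g)=D(f\|\bar f)+D(\bar f\|g)$, which is smallest at $g=\bar f$. Theorems 1 and 3 now give the result. ∎

For instance, if $f$ is the standard exponential density, then $\int\sqrt{ff_m}=2me^{-m}$ for $m>0$. The test (12) accepts symmetry with probability $(2/e)^{n+o(n)}$, and no test of level $\alpha$ has a larger exponent.
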